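\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Spike-based Implicit Differentiation in Feedback Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spiking neural networks (SNNs) with feedback can compute their own gradients by spikes. The main theorem behind the SPIDE method of Xiao et al.\ states that, under norm conditions on the weights, the average firing rates of a backward network of ternary neurons converge to the solution of the implicit differentiation equation. However, its proof relies on long estimates of nested layer maps, and it takes for granted that a residual part of the membrane potential stays bounded.
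In this paper, we give a short and elementary proof that starts from the spiking dynamics. Specifically, we measure the mean-square error of a spike train up to perturbations with bounded partial sums, and show that a layer of neurons cannot increase this error. One trip around the feedback loop then forces the error to be zero. The argument treats single-layer and multi-layer networks together, keeps the original hypotheses and conclusions, and needs no bound on the membrane potentials.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Spiking neural networks (SNNs) communicate by discrete events, which makes them attractive for low-power hardware. To extend this benefit to training, gradients should be carried by spikes as well. The SPIDE method~\citep{xiao2023} achieves this for feedback SNNs (FSNNs) by running ternary neurons along the transposed connections. Its main result, Theorem~2 of that paper, says that their firing rates converge when the product of the normalized spectral norms around the loop is below one. Under further $\infty$-norm conditions, the limits are the vectors required by implicit differentiation.

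The original proof splits each membrane potential into an exceeded part and a residual, and treats the residual as bounded. It then expands the difference of two successive firing rates through all layers, shows that this difference tends to zero, and appeals to Cauchy's criterion. Apart from its length, this leaves two points open. First, the residual bound is not proved and is not a hypothesis of the theorem. Second, successive differences tend to zero for the running average of any bounded sequence, so they do not imply convergence. The second point is easy to repair, but the first contains the whole difficulty (Remark~\ref{rem:residual}).

In this work, we prove the theorem directly from the update equations. Our contributions are as follows.
\begin{enumerate}
\item We show that a layer of ternary neurons does not increase a suitable mean-square error. This takes two short computations on a single neuron.
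\item We deduce the full theorem by multiplying one inequality per layer. There is no splitting of potentials, no expansion of nested maps, and no separate single-layer case. The only theorem quoted is the contraction mapping principle.
\end{enumerate}

\section{Related Work}

\paragraph{Convergence of Firing Rates}
The closest works are \citet{xiao2023}, to whom the theorem is due, and its predecessor on implicit differentiation on the equilibrium state (IDE)~\citep{xiao2021}, where the residual bound is an explicit hypothesis. Our last step, which identifies the limit once convergence is known, is a shortened form of the argument of \citet{xiao2023}. \citet{tang2017} and \citet{chou2018} prove convergence for spiking networks built to solve sparse coding and least squares problems. More recently, \citet{oh2026} view spiking dynamics as a damped fixed-point iteration, and obtain convergence for binary integrate-and-fire networks whose normalized weight matrix has $\infty$-norm below one. This condition does not cover the spectral one: the matrix $0.6\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ has spectral norm below $0.85$ and $\infty$-norm $1.2$.

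\paragraph{Tools from Signal Processing and Control}
The ingredients of our proof have precedents. Comparing spike trains through partial sums, i.e.\ in the Alexiewicz norm, is developed by \citet{moser2023a,moser2023b}. Their quantization bound allows spike amplitudes to be arbitrary multiples of the threshold, whereas our neurons saturate. The real-valued neuron in \ref{app:lemma} is the implicit Euler scheme for a relay~\citep{acary2010}, and absolute-value Lyapunov functions are classical for relay systems~\citep{hsu2000}. Summing a dissipation inequality follows \citet{willems1972}, and multiplying gains around a loop is the small-gain argument of \citet{zames1966}. What we add is an error measure that lets these ideas work together for saturating spiking neurons. No result of these papers is used in the proof.

\section{Preliminaries}

We first recall the setting of \citet{xiao2023}. Scalar functions act on vectors coordinatewise, and matrix norms are operator norms. Let $\sigma(z)=\min(1,\max(0,z))$ and $\phi(z)=\min(1,\max(-1,z))$.

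\subsection{Spiking Neuron Model}

For a threshold $\theta\geq0$, let $T(z,\theta)$ be $1$ if $z>\theta$, $-1$ if $z<-\theta$, and $0$ otherwise. A layer of ternary integrate-and-fire neurons with unit reset turns an input sequence $\mathbf{x}$ into a spike train $\mathbf{s}$ by
\begin{equation}
\mathbf{s}[t]=T(\mathbf{u}[t-1]+\mathbf{x}[t],\theta),\qquad
\mathbf{u}[t]=\mathbf{u}[t-1]+\mathbf{x}[t]-\mathbf{s}[t],
\label{eq:neuron}
\end{equation}
for $t\geq1$, starting from $\mathbf{u}[0]=\mathbf{s}[0]=\mathbf{0}$.

\subsection{Background about the SPIDE Method}

\subsubsection{Implicit Differentiation}

Consider an FSNN with $N\geq1$ layers, feedforward weights $\mathbf{F}^l$, biases $\mathbf{b}^l$, feedback weight $\mathbf{W}^1$, limiting average input $\mathbf{x}^*$, and reset size $V_u=V_{th}-u_{reset}>0$. Its layer maps are
\[
f_1(\bm{\alpha})=\sigma\Big(\frac{\mathbf{W}^1\bm{\alpha}+\mathbf{F}^1\mathbf{x}^*+\mathbf{b}^1}{V_u}\Big),\qquad
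f_l(\bm{\alpha})=\sigma\Big(\frac{\mathbf{F}^l\bm{\alpha}+\mathbf{b}^l}{V_u}\Big)\quad(l\geq2).
\]
With $h_l=f_l\circ\cdots\circ f_1$, the equilibrium state satisfies $\bm{\alpha}^{l*}=h_l(\bm{\alpha}^{N*})$ for all $l$. If $\mathbf{g}$ is the gradient of the loss at $\bm{\alpha}^{N*}$ and $J_{h_N}$ is the Jacobian of $h_N$ there, implicit differentiation requires the solution of
\begin{equation}
(J_{h_N}-I)^\top\bm{\beta}+\mathbf{g}=\mathbf{0}.
\label{eq:linear}
\end{equation}
As in the original paper, $\sigma'$ is the indicator of $(0,1)$, and the masks are $\mathbf{M}^l=\mathrm{Diag}(\sigma'(\bm{\alpha}^{l*}))$. Since $\sigma'\circ\sigma=\sigma'$, the layer Jacobians at the equilibrium are
\begin{equation}
J_{f_1}=\mathbf{M}^1\mathbf{W}^1/V_u,\qquad J_{f_l}=\mathbf{M}^l\mathbf{F}^l/V_u\quad(l\geq2).
\label{eq:jacobians}
\end{equation}
SPIDE substitutes the measured forward rates for $\bm{\alpha}^{l*}$ in $\mathbf{M}^l$ and $\mathbf{g}$. This is covered as well, because our proof works for any fixed $\mathbf{M}^l$ and $\mathbf{g}$, with the Jacobians given by Eq.~(\ref{eq:jacobians}).

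\subsubsection{The Backward Stage}

The backward stage uses ternary neurons with threshold $V_{th}^b>0$ and reset size $V_u^b=V_{th}^b-u_{reset}^b>0$. We measure their potentials in units of $V_u^b$ and set
\begin{align*}
\mathbf{A}_N&=\frac{(\mathbf{M}^1\mathbf{W}^1)^\top}{V_uV_u^b}, & \mathbf{c}_N&=\frac{\mathbf{g}}{V_u^b},\\
\mathbf{A}_l&=\frac{(\mathbf{M}^{l+1}\mathbf{F}^{l+1})^\top}{V_uV_u^b}, & \mathbf{c}_l&=\mathbf{0}\qquad(l<N).
\end{align*}
Then the update equations of SPIDE say exactly that layer $l$ produces $\mathbf{s}^l$ by Eq.~(\ref{eq:neuron}), with $\theta=V_{th}^b/V_u^b$, from the input
\begin{equation}
\mathbf{x}^N[t]=\mathbf{A}_N\mathbf{s}^1[t-1]+\mathbf{c}_N,\qquad
\mathbf{x}^l[t]=\mathbf{A}_l\mathbf{s}^{l+1}[t]\quad(l<N).
\label{eq:backward}
\end{equation}
The average firing rates are $\bm{\beta}^l[t]=\frac1t\sum_{\tau=1}^t\mathbf{s}^l[\tau]$. From now on, layer $N+1$ means layer $1$.

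\section{Convergence of Spike-based Implicit Differentiation}

In this section, we introduce the error measure and its key property (Section~\ref{sec:error}), and then state the theorems (Section~\ref{sec:theorems}).

\subsection{Measuring the Error of a Spike Train}\label{sec:error}

A condition on spectral norms calls for a mean-square error. The plain one is too large: the train $1,0,1,0,\dots$ represents the rate $1/2$ perfectly, yet it is always at distance $1/2$ from it. We therefore allow a sequence to be smoothed before it is measured. Write $\mathbf{y}\sim\mathbf{x}$ if the partial sums $\sum_{t=1}^n(\mathbf{y}[t]-\mathbf{x}[t])$ are bounded in $n$. This is an equivalence relation on sequences of real vectors. For a constant vector $\mathbf{a}$, define
\begin{equation}
d(\mathbf{x},\mathbf{a})=\inf_{\mathbf{y}\sim\mathbf{x}}\ \limsup_{n\to\infty}\Big(\frac1n\sum_{t=1}^n\norm{\mathbf{y}[t]-\mathbf{a}}_2^2\Big)^{1/2}.
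\label{eq:d}
\end{equation}
For bounded $\mathbf{x}$ this number is finite, and it has two immediate properties:
\begin{align}
\limsup_{n\to\infty}\Big\lVert\frac1n\sum_{t=1}^n\mathbf{x}[t]-\mathbf{a}\Big\rVert_2&\leq d(\mathbf{x},\mathbf{a}),
\label{eq:average}\\
d(\mathbf{x}',\mathbf{A}\mathbf{a}+\mathbf{c})&\leq\norm{\mathbf{A}}_2\,d(\mathbf{x},\mathbf{a})\quad\text{if }\mathbf{x}'\sim\mathbf{A}\mathbf{x}+\mathbf{c}.
\label{eq:affine}
\end{align}
Eq.~(\ref{eq:average}) holds because the averages of $\mathbf{x}$ and of any $\mathbf{y}\sim\mathbf{x}$ differ by $O(1/n)$, and the norm of an average is at most the root mean square. Eq.~(\ref{eq:affine}) holds because $\mathbf{y}\sim\mathbf{x}$ implies $\mathbf{A}\mathbf{y}+\mathbf{c}\sim\mathbf{x}'$. The following lemma is all that we need to know about spiking neurons.

\begin{lemma}\label{lem}
If Eq.~(\ref{eq:neuron}) turns $\mathbf{x}$ into $\mathbf{s}$, then $d(\mathbf{s},\phi(\mathbf{a}))\leq d(\mathbf{x},\mathbf{a})$ for every vector $\mathbf{a}$.
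\end{lemma}

The proof is in \ref{app:lemma}. It feeds a smoothed input to a neuron that outputs $\phi$ of its potential instead of a spike, and uses that output as the smoothed spike train.

\subsection{Convergence to the Implicit Gradient}\label{sec:theorems}

We now state the two theorems of \citet{xiao2023} with their original numbering. For a single layer, we drop the layer index.

\begin{theorem}\label{thm1}
Let $N=1$ and $\norm{(\mathbf{M}\mathbf{W})^\top}_2\leq\gamma V_uV_u^b$ for some $\gamma<1$. Then $\bm{\beta}[t]$ has a limit $\bm{\beta}^*$. If moreover $V_u^b=1$, $\norm{(\mathbf{M}\mathbf{W})^\top}_\infty\leq\lambda V_u$ and $\norm{\mathbf{g}}_\infty\leq1-\lambda$ for some $\lambda<1$, then $\bm{\beta}^*$ is the unique solution of Eq.~(\ref{eq:linear}).
\end{theorem}

This is the case $N=1$ of the main theorem.

\begin{theorem}\label{thm2}
Let $N\geq1$, and suppose that for some $\gamma<1$,
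\[
\norm{(\mathbf{M}^1\mathbf{W}^1)^\top}_2\prod_{l=2}^N\norm{(\mathbf{M}^l\mathbf{F}^l)^\top}_2\leq\gamma\,(V_uV_u^b)^N.
\]
\begin{enumerate}
\item[(i)] Every $\bm{\beta}^l[t]$ has a limit $\bm{\beta}^{l*}$, and the limits satisfy
\begin{equation}
\bm{\beta}^{l*}=\phi(\mathbf{A}_l\bm{\beta}^{(l+1)*}+\mathbf{c}_l),\qquad l=1,\dots,N.
\label{eq:fixed}
\end{equation}
\item[(ii)] Suppose moreover that $V_u^b=1$ and that, for some $\lambda<1$,
\[
\norm{(\mathbf{M}^1\mathbf{W}^1)^\top}_\infty\leq\lambda V_u,\qquad
\norm{(\mathbf{M}^l\mathbf{F}^l)^\top}_\infty\leq\lambda V_u\quad(l\geq2),
\]
and $\norm{\mathbf{g}}_\infty\leq1-\lambda^N$. Then $\bm{\beta}^{N*}$ is the unique solution of Eq.~(\ref{eq:linear}), and
\[
\bm{\beta}^{l*}=\Big(\frac{\partial h_N(\bm{\alpha}^{N*})}{\partial h_l(\bm{\alpha}^{N*})}\Big)^{\!\top}\bm{\beta}^{N*},\qquad l=1,\dots,N-1.
\]
\end{enumerate}
\end{theorem}

The proof is in \ref{app:theorem}. Around the loop, the weights multiply the error $d$ by at most $\gamma$ and the neurons do not increase it, so it must vanish.

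\section{Conclusion}

In this work, we derive the main theorem of SPIDE from one inequality for a single neuron. The proof applies to the spike trains themselves, for any depth, threshold and reset size, and whether or not neurons saturate. As for the limitations, the result is asymptotic and concerns non-leaky neurons, as the original theorem does. We do not treat the leaky model, and we do not decide whether the residual potentials are in fact bounded.

\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

\begin{proof}
Given $\mathbf{y}\sim\mathbf{x}$, it suffices to find $\mathbf{r}\sim\mathbf{s}$ such that
\begin{equation}
\sum_{t=1}^n\norm{\mathbf{r}[t]-\phi(\mathbf{a})}_2^2\leq\sum_{t=1}^n\norm{\mathbf{y}[t]-\mathbf{a}}_2^2\qquad\text{for all }n.
\label{eq:goal}
\end{equation}
This can be done one coordinate at a time, so consider a single neuron. Let $w[0]=0$ and
\[
r[t]=\phi(w[t-1]+y[t]),\qquad w[t]=w[t-1]+y[t]-r[t].
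\]

We first show that $r\sim s$. Let $D[t]=\sum_{\tau\leq t}(s[\tau]-r[\tau])$, and let $K$ bound the absolute values of the partial sums of $y-x$. The potentials before reset, $p=u[t-1]+x[t]$ and $q=w[t-1]+y[t]$, satisfy
\[
q-p=D[t-1]+\sum_{\tau\leq t}(y[\tau]-x[\tau]).
\]
If $D[t-1]>K+\theta+1$, then $q-p>\theta+1$, so $q>1$ or $p<-\theta$. Thus $r[t]=1$ or $s[t]=-1$, and in both cases $D[t]\leq D[t-1]$. Since $D$ starts at $0$ and moves by at most $2$ per step, $D[t]\leq K+\theta+3$ for all $t$. By symmetry, the same bound holds for $-D[t]$.

We now show Eq.~(\ref{eq:goal}). Let $\beta=\phi(a)$ and $E[t]=|w[t]|-\beta w[t]\geq0$. If $w[t]\neq0$, then clipping occurred at time $t$ and $r[t]$ is the sign of $w[t]$. Hence $r[t]w[t]=|w[t]|$, while $r[t]w[t-1]\leq|w[t-1]|$, and so
\[
(r[t]-\beta)(y[t]-r[t])=(r[t]-\beta)(w[t]-w[t-1])\geq E[t]-E[t-1].
\]
Also $(r[t]-\beta)(\beta-a)\geq0$: the second factor is zero if $|a|\leq1$, both factors are nonpositive if $a>1$, and both are nonnegative if $a<-1$. Write $y[t]-a=(r[t]-\beta)+z$ with $z=(y[t]-r[t])+(\beta-a)$. Then
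\begin{align*}
(y[t]-a)^2&\geq(r[t]-\beta)^2+2(r[t]-\beta)z\\
&\geq(r[t]-\beta)^2+2(E[t]-E[t-1]).
\end{align*}
Summing over $t\leq n$ gives Eq.~(\ref{eq:goal}), because $E[0]=0\leq E[n]$.
\end{proof}

\section{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{app:theorem}

\begin{proof}
We first prove (i). The hypothesis reads $\prod_l\norm{\mathbf{A}_l}_2\leq\gamma$. Since $\phi$ is $1$-Lipschitz, composing the right-hand sides of Eq.~(\ref{eq:fixed}) around the loop gives a contraction. So Eq.~(\ref{eq:fixed}) has a unique solution, which we call $(\bm{\beta}^{l*})_l$. Let $d_l=d(\mathbf{s}^l,\bm{\beta}^{l*})<\infty$.

A bounded sequence is equivalent to its one-step delay, because the partial sums of the difference telescope. Hence Eq.~(\ref{eq:backward}) gives $\mathbf{x}^l\sim\mathbf{A}_l\mathbf{s}^{l+1}+\mathbf{c}_l$ for every $l$, including $l=N$. By Lemma~\ref{lem} and Eq.~(\ref{eq:affine}),
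\begin{equation}
d_l\leq d(\mathbf{x}^l,\mathbf{A}_l\bm{\beta}^{(l+1)*}+\mathbf{c}_l)\leq\norm{\mathbf{A}_l}_2\,d_{l+1}.
\label{eq:loop}
\end{equation}
Going once around the loop yields $d_l\leq\gamma d_l$, so $d_l=0$. By Eq.~(\ref{eq:average}), $\bm{\beta}^l[t]\to\bm{\beta}^{l*}$.

For (ii), the hypotheses give $\norm{\mathbf{A}_l}_\infty\leq\lambda$ and $\mathbf{c}_N=\mathbf{g}$. Starting from $\norm{\bm{\beta}^{N*}}_\infty\leq1$, Eq.~(\ref{eq:fixed}) gives $\norm{\bm{\beta}^{l*}}_\infty\leq\lambda^{N-l}$. So the argument of $\phi$ in Eq.~(\ref{eq:fixed}) has $\infty$-norm at most $\lambda$ for $l<N$, and at most $\lambda^N+(1-\lambda^N)=1$ for $l=N$. No clipping occurs, and therefore
\[
\bm{\beta}^{l*}=\mathbf{A}_l\cdots\mathbf{A}_{N-1}\bm{\beta}^{N*}\quad(l<N),\qquad
\bm{\beta}^{N*}=\mathbf{A}_N\mathbf{A}_1\cdots\mathbf{A}_{N-1}\bm{\beta}^{N*}+\mathbf{g}.
\]
By Eq.~(\ref{eq:jacobians}) and the chain rule, these two matrix products are $(\partial h_N/\partial h_l)^\top$ and $J_{h_N}^\top$. This gives the formula for $\bm{\beta}^{l*}$ and shows that $\bm{\beta}^{N*}$ solves Eq.~(\ref{eq:linear}). The solution is unique since $\norm{J_{h_N}}_2\leq\gamma<1$.
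\end{proof}

\begin{remark}\label{rem:residual}
Let $\bm{\epsilon}^l[t]=\bm{\beta}^l[t]-\phi\big(\frac1t\sum_{\tau\leq t}\mathbf{x}^l[\tau]\big)$. The residual bound used by \citet{xiao2023} amounts to $\bm{\epsilon}^l[t]=O(1/t)$. A reader who grants it, or only $\bm{\epsilon}^l[t]\to\mathbf{0}$, can skip Section~\ref{sec:error} and \ref{app:lemma}. Indeed, the numbers $e_l=\limsup_t\norm{\bm{\beta}^l[t]-\bm{\beta}^{l*}}_2$ then satisfy $e_l\leq\norm{\mathbf{A}_l}_2\,e_{l+1}$ by the Lipschitz property of $\phi$, and this replaces Eq.~(\ref{eq:loop}).

Conversely, part (i) implies $\bm{\epsilon}^l[t]\to\mathbf{0}$, so granting this is equivalent to granting the convergence claim. The residual bound is also not a general property of the neuron. With $\theta=1/2$, a neuron that receives $0$ for $n$ steps and then $2$ for $n$ steps has average input $1$ and firing rate $1/2$, however large $n$ is. Lemma~\ref{lem} is what controls this dependence on the timing of the input.
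\end{remark}

\end{document}
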